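# A SHORT PROOF OF THE LOCAL RATE THEOREMS FOR POLYHEDRAL COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Womersley's characterizations of superlinear, second order and two-step superlinear convergence for methods which minimize $F(x)=f(x)+h(c(x))$. Here $f$ and $c$ have Lipschitz second derivatives, $h$ is polyhedral convex, and the limit is nondegenerate and strictly complementary. The curvature matrices are bounded and uniformly nonsingular on the tangent space. All three characterizations are read off from one equation for the error, obtained directly from stationarity of the step. Under second order sufficiency the same estimate gives local second order convergence of the primal-dual Newton iterates. Examples show that boundedness cannot be omitted, and that the two second order assertions of the original paper need the corrections made here.

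*Key words:* Composite Functions, Polyhedral Convex Functions, Superlinear Convergence, Two-step Convergence, Newton's Method.

*AMS(MOS) Subject Classification:* 90C30.

## 1. Introduction

The problem studied here is to minimize

$$F(x)=f(x)+h(c(x)), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives, and $h$ is the maximum of finitely many affine functions. Write $g=\nabla f$ and $A=[\nabla c_1\cdots\nabla c_m]$. A symmetric matrix $B$ defines the model

$$\Psi(\delta;x)=f(x)+\delta^Tg(x)+\tfrac12\delta^TB\delta+h(c(x)+A(x)^T\delta). \tag{1.2}$$

The iteration is $x^{(k+1)}=x^{(k)}+\delta^{(k)}$, where $\delta^{(k)}$ is a stationary point of the model given by $x^{(k)}$ and $B^{(k)}$. Its multiplier is denoted by $\lambda^{(k+1)}$. Newton's method takes $B^{(k)}$ to be $W^{(k)}=W(x^{(k)},\lambda^{(k)})$, where

$$W(x,\lambda)=\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x). \tag{1.3}$$

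The central result of Womersley [14, Theorems 6.1 and 6.2] determines the rate of a convergent iteration from the matrices $B^{(k)}$, assuming nondegeneracy and strict complementarity. It extends work of Dennis and Moré [6], Powell [11], and Boggs, Tolle and Wang [1]. It is proved below as Theorem 5.1. The companion result on Newton's method [14, Theorem 5.1] is proved as Theorem 4.1. The separate results of [14] on strong uniqueness and on smooth $h$ are not considered.

The proof in [14] first constructs the step by applying the implicit function theorem to a bordered system. It then identifies the active pieces of $h$, invokes a second order sufficiency theorem, and reduces a primal-dual error system using null space bases. Stoer and Tapia [13] give a short derivation of the superlinear criterion for equality constraints, where there is no active set to identify. Later treatments cover weaker regularity assumptions or wider classes of $h$, at the cost of more theory. Bonnans [2], Cibulka, Dontchev and Kruger [5], and Burke and Engle [3] use stability of generalized equations. Fernández, Izmailov and Solodov [7] and Sarabi [12] use primal error bounds, together with a reduction lemma in [12].

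None of this is needed under the hypotheses of [14], because the step does not have to be constructed. The multiplier of any short stationary step maximizes a linear function over $\partial h(c(x^*))$, and it lies in the relative interior of that set. The linear function is therefore constant there. With Taylor's theorem, this gives the single equation (3.1), from which the three rate criteria follow. Existence of a step matters only for Newton's method, where it suffices to minimize over a ball.

The ingredients have precedents. The relative interior observation is familiar from constraint identification (Burke and Moré [4]; see also [8]). Projecting out the multiplier is standard for equality constraints [10, 13]. The passage to a two-step rate follows [11, 14], and Lewis and Wright [9] use minimization over a ball for a related subproblem. The contribution here is a direct, self-contained route through these ideas.

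The statements below depart from the printed ones in the following respects, each of which is necessary.

(i) The $B^{(k)}$ are assumed bounded. This is used tacitly in [14], and all three criteria fail without it (Example 6.1).

(ii) The Newton step is a local minimizer near $\delta=0$, as constructed in [14, Lemma 4.1]. Any global minimizer qualifies, but a distant local one need not give convergence (Section 4, Remark (iii)).

(iii) The second order rate of Newton's method refers to the pair $(x^{(k)},\lambda^{(k)})$, as in inequality (5.6) of [14]. Also, the second order criterion uses the limiting matrix $W^*$ in place of $W^{(k)}$. The printed versions, for $x^{(k)}$ alone and with $W^{(k)}$, are false (Example 6.2).

## 2. Preliminaries

Norms are Euclidean, and a star denotes evaluation at $x^*$, or at $(x^*,\lambda^*)$. Throughout, $x^*$ is a *stationary point* of $F$, that is

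$$g^*+A^*\lambda^*=0\quad\text{for some }\lambda^*\in D=\partial h(c^*).$$

Let $V$ be the span of $D-\lambda^*$, and let the columns of $\Phi$ be a basis of $V$. The standing assumptions are

$$A^*\Phi\text{ has full column rank}\quad\text{(nondegeneracy)}, \tag{2.1}$$

$$\lambda^*\in\operatorname{ri}D\quad\text{(strict complementarity)}, \tag{2.2}$$

where ri denotes relative interior. These are conditions (4.1) and (4.2) of [14].

A vector $\delta$ is a stationary point of the model, with multiplier $\lambda^+$, if

$$g+B\delta+A\lambda^+=0,\qquad \lambda^+\in\partial h(c+A^T\delta), \tag{2.3}$$

where $g$, $c$ and $A$ are evaluated at $x$. Every local minimizer of the model is stationary.

Near $c^*$ only the affine pieces of $h$ active at $c^*$ matter, and $D$ is the convex hull of their gradients. Hence, for small $w$,

$$h(c^*+w)=h(c^*)+\max_{\lambda\in D}\lambda^Tw,\qquad \partial h(c^*+w)=\operatorname*{argmax}_{\lambda\in D}\lambda^Tw. \tag{2.4}$$

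For $x$ near $x^*$ put

$$C=A(x)\Phi,\qquad Q=C(C^TC)^{-1}C^T,\qquad P=I-Q,$$

with $Q=0$ if $V=\{0\}$. Thus $Q$ is the orthogonal projector onto $A(x)V$. By (2.1), $P$ and $Q$ are Lipschitz in $x$, and $\mu=O(\|A(x)\mu\|)$ uniformly for $\mu\in V$. The range $S^*$ of $P^*$ is the *tangent space*.

Given $M,\beta>0$, the usual condition on $B$ is

$$\|B\|\le M,\qquad s^TBs\ge\beta\|s\|^2\quad\forall s\in S^*. \tag{2.5}$$

By the Cauchy–Schwarz inequality it implies the nonsingularity condition

$$\|B\|\le M,\qquad \|P^*Bs\|\ge\beta\|s\|\quad\forall s\in S^*, \tag{2.6}$$

which is all that the rate criteria require.

Let $e^{(k)}=x^{(k)}-x^*\to0$. The rate is *superlinear*, *second order* or *two-step superlinear* when $e^{(k+1)}$ is respectively $o(\|e^{(k)}\|)$, $O(\|e^{(k)}\|^2)$ or $o(\|e^{(k-1)}\|)$.

## 3. Basic estimate

**Lemma 3.1.** *Assume* (2.1) *and* (2.2), *and fix $M,\beta>0$. There is an $\varepsilon_0>0$ with the following property. Let $B$ satisfy* (2.6), *let $\delta,\lambda^+$ satisfy* (2.3), *and put $e=x-x^*$ and $e^+=e+\delta$. If $\|e\|,\|\delta\|\le\varepsilon_0$, then $PB+Q$ and its inverse are bounded, and*

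$$(PB+Q)e^+=P(B-W^*)e+O(\|e\|^2), \tag{3.1}$$

$$\|e^+\|+\|\lambda^+-\lambda^*\|=O\big(\|(B-W^*)e\|+\|e\|^2\big). \tag{3.2}$$

*All bounds depend only on the problem, $M$ and $\beta$.*

**Proof.** Put $\mu=\lambda^+-\lambda^*$ and $w=c+A^T\delta-c^*$. Taylor's theorem gives $c-c^*=A^Te+O(\|e\|^2)$ and $g+A\lambda^*=W^*e+O(\|e\|^2)$. With (2.3), these become

$$w=A^Te^++O(\|e\|^2), \tag{3.3}$$

$$Be^++A\mu=(B-W^*)e+O(\|e\|^2). \tag{3.4}$$

As $w$ is small, (2.4) says that $\lambda^+$ maximizes $\lambda^Tw$ over $D$. In particular $\mu\in V$, so (3.4) gives $\mu=O(\varepsilon_0)$. For small $\varepsilon_0$ it follows from (2.2) that $\lambda^+\in\operatorname{ri}D$. A linear function with a maximum in $\operatorname{ri}D$ is constant on $D$, so $\Phi^Tw=0$.

Now (3.3) gives $C^Te^+=O(\|e\|^2)$, and hence

$$Qe^+=O(\|e\|^2). \tag{3.5}$$

Multiply (3.4) by $P$, which annihilates $A\mu$, and add (3.5). The result is (3.1).

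To bound the inverse, let $z=(P^*B+Q^*)y$. Then $Q^*y=Q^*z$, and by (2.6)

$$\beta\|P^*y\|\le\|P^*BP^*y\|=\|P^*z-P^*BQ^*z\|\le(1+M)\|z\|.$$

Thus $P^*B+Q^*$ has a uniformly bounded inverse. So does $PB+Q$, which differs from it by $O(\varepsilon_0)$. The bound on $e^+$ in (3.2) now follows from (3.1), and the bound on $\mu$ from (3.4). □

## 4. Newton like methods

Only the existence of a short step has to be added to Lemma 3.1. This section is not used in Section 5.

**Lemma 4.1.** *Assume* (2.1) *and* (2.2), *and fix $M,\beta>0$. For each sufficiently small $\varepsilon>0$ there is a neighbourhood of $x^*$ in which, for every $B$ satisfying* (2.5),

$$\Psi(\delta;x)>\Psi(0;x)\quad\text{whenever }\|\delta\|=\varepsilon.$$

*In particular, the model has a local minimizer with $\|\delta\|<\varepsilon$.*

**Proof.** By (2.2), $A^*(D-\lambda^*)$ contains a ball of some radius $\gamma>0$ about the origin of $A^*V$. The quadratic form of $B-\beta I$ is nonnegative at $P^*\delta$, and its values at $\delta$ and $P^*\delta$ differ by at most $2(M+\beta)\|\delta\|\|Q^*\delta\|$. Hence, for small $\varepsilon=\|\delta\|$, (2.4) gives

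$$\begin{aligned}\Psi(\delta;x^*)-\Psi(0;x^*)&=\tfrac12\delta^TB\delta+\max_{\lambda\in D}\delta^TA^*(\lambda-\lambda^*)\\&\ge\tfrac12\beta\varepsilon^2+\big(\gamma-(M+\beta)\varepsilon\big)\|Q^*\delta\|\ \ge\ \tfrac12\beta\varepsilon^2.\end{aligned} \tag{4.1}$$

The difference $\Psi(\delta;x)-\Psi(\delta;x^*)$ does not involve $B$, and tends to zero uniformly on $\|\delta\|\le\varepsilon$ as $x\to x^*$. This proves the inequality. A minimizer over the closed ball therefore lies in its interior. □

**Theorem 4.1.** *Assume* (2.1) *and* (2.2), *let $W^*$ be positive definite on $S^*$, and fix $M,\beta>0$. For each sufficiently small $\varepsilon>0$ there are $\eta,K>0$ such that the following holds for Newton's method, with each $\delta^{(k)}$ chosen as any local minimizer of norm less than $\varepsilon$.*

*Suppose that $\|e^{(1)}\|\le\eta$, $\|\lambda^{(1)}\|\le M$, $W^{(1)}$ satisfies* (2.6), *and the first step exists. Then all later steps exist, and $\rho_k=\|e^{(k)}\|+\|\lambda^{(k)}-\lambda^*\|$ tends to zero, with*

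$$\rho_{k+1}\le K\|e^{(k)}\|\rho_k\le K\rho_k^2. \tag{4.2}$$

**Proof.** After increasing $M$ and decreasing $\beta$, there is an $r>0$ such that $\rho_k\le r$ implies both $\|\lambda^{(k)}\|\le M$ and (2.5) for $W^{(k)}$. Take $\varepsilon\le\varepsilon_0$ small enough for Lemma 4.1.

Consider any step with $\|e^{(k)}\|\le\varepsilon$, $\|\lambda^{(k)}\|\le M$ and $W^{(k)}$ satisfying (2.6). Then $W^{(k)}-W^*=O(\rho_k)$, so (3.2) gives (4.2) with a fixed $K$.

Decrease $r$ so that $r\le\varepsilon$, $Kr\le\frac12$, and Lemma 4.1 applies when $\|x-x^*\|\le r$. Choose $\eta\le r$ with $K\eta(r+2M)\le r$. The first step then gives $\rho_2\le r$. Whenever $\rho_k\le r$, the next step exists by Lemma 4.1, and $\rho_{k+1}\le\frac12\rho_k$ by (4.2). Induction completes the proof. □

**Remarks.** (i) As in [14], $\lambda^{(1)}$ need not be near $\lambda^*$. If it is, the conditions on the first model hold automatically for suitable $M$ and $\beta$. By (4.2), $x^{(k)}$ itself converges superlinearly.

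(ii) The starting condition in [14] is nonsingularity of

$$\begin{bmatrix}W^{(1)}&C\\C^T&0\end{bmatrix}$$

at $x^{(1)}$. The starting neighbourhood obtained there depends on $\lambda^{(1)}$ and on a bound for the inverse. Such a bound implies (2.6). Indeed, for $x^{(1)}$ near $x^*$, replacing $C$ by $C^*$ at most doubles the bound. For $s\in S^*$ choose $u$ with $C^*u=-Q^*W^{(1)}s$. The matrix then maps $(s,u)$ to $(P^*W^{(1)}s,0)$.

(iii) A global minimizer, if there is one, is always a permitted step. Since $h$ grows at most linearly, its existence forces $B$ to be positive semidefinite. Then (2.6) implies (2.5), the model is convex, and Lemma 4.1 confines its minimizers to $\|\delta\|<\varepsilon$. Distant local minimizers must be excluded. For $f=-x^2/2$, $c=x$ and $h(z)=\max(|z|,3|z|-4)$, the point $x^*=0$ meets the hypotheses, but the Newton model is $F(x+\delta)$, which also has a local minimum at $x+\delta=2$.

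## 5. Curvature approximating methods

**Assumptions A**

(i) $f$, $c$ and $h$ are as in (1.1), and $x^*$ is a stationary point satisfying (2.1) and (2.2).

(ii) The $B^{(k)}$ satisfy (2.5), or merely (2.6), with fixed $M$ and $\beta$.

(iii) Each $\delta^{(k)}$ is a stationary point of its model, with multiplier $\lambda^{(k+1)}$.

(iv) The iterates $x^{(k+1)}=x^{(k)}+\delta^{(k)}$ tend to $x^*$.

Let $P^{(k)}$ and $Q^{(k)}$ be the projectors at $x^{(k)}$.

**Theorem 5.1.** *Under Assumptions A the rate of convergence is*

(a) *superlinear if and only if*
$$P^{(k)}(W^{(k)}-B^{(k)})e^{(k)}=o(\|e^{(k)}\|);$$

(b) *second order if and only if*
$$P^{(k)}(W^*-B^{(k)})e^{(k)}=O(\|e^{(k)}\|^2);$$

(c) *two-step superlinear if and only if*
$$P^{(k)}(W^{(k)}-B^{(k)})P^{(k)}e^{(k)}=o(\|e^{(k-1)}\|).$$

**Proof.** Since $e^{(k)}$ and $\delta^{(k)}$ tend to zero, Lemma 3.1 applies for large $k$. Thus

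$$N^{(k)}e^{(k+1)}=P^{(k)}(B^{(k)}-W^*)e^{(k)}+O(\|e^{(k)}\|^2), \tag{5.1}$$

where the matrices $N^{(k)}=P^{(k)}B^{(k)}+Q^{(k)}$ and their inverses are bounded. This proves (b).

By (3.2), $\lambda^{(k)}\to\lambda^*$, so $W^{(k)}\to W^*$. Replacing $W^*$ by $W^{(k)}$ in (5.1) therefore costs $o(\|e^{(k)}\|)$, which proves (a).

By (3.2) again, $e^{(k)}=O(\|e^{(k-1)}\|)$. With (3.5) this gives

$$Q^{(k)}e^{(k)}=Q^{(k-1)}e^{(k)}+(Q^{(k)}-Q^{(k-1)})e^{(k)}=o(\|e^{(k-1)}\|).$$

Hence (5.1) can be written

$$N^{(k)}e^{(k+1)}=P^{(k)}(B^{(k)}-W^{(k)})P^{(k)}e^{(k)}+o(\|e^{(k-1)}\|),$$

which proves (c). □

**Remarks.** (i) The second order sufficiency condition on $W^*$, assumed in [14], is not needed here.

(ii) Since $P^{(k)}-P^*=O(\|e^{(k)}\|)$, one may use $P^*$ throughout. In (a) and (c) one may use $W^*$ for $W^{(k)}$.

(iii) In (b), $W^*$ may be replaced by $W(x^{(k)},\hat\lambda^{(k)})$ for any estimates $\hat\lambda^{(k)}=\lambda^*+O(\|e^{(k)}\|)$. So the printed form of (b) holds whenever the $\lambda^{(k)}$ are this accurate. In general (3.2), like (6.6) of [14], gives only $\lambda^{(k)}-\lambda^*=O(\|e^{(k-1)}\|)$. This shift of index is lost in (6.8) of [14].

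## 6. Examples

These examples justify the changes listed in the introduction. They play no part in the proofs.

**Example 6.1** (unbounded matrices). Take $n=m=1$, $f=0$, $c(x)=x$, $h=|\cdot|$ and $x^*=0$. Then $S^*=\{0\}$ and $P=0$, so positive definiteness on $S^*$ and all three criteria hold trivially. With $x^{(k)}=2^{-k}$ and $B^{(k)}=2^{k+1}$, the model has the unique minimizer $\delta^{(k)}=-2^{-k-1}$. The convergence is only linear.

**Example 6.2** (Newton's method need not be second order in $x$ alone). Write $x=(s,u)$, and take

$$f(x)=\tfrac12\|x\|^2+\varphi(x),\qquad c(x)=(1+s)u,\qquad h=|\cdot|.$$

The function $\varphi$, constructed below, has a Lipschitz Hessian and vanishes at $0$ together with its first two derivatives. Thus $x^*=0$ and $\lambda^*=0$ satisfy (2.1) and (2.2), and $W^*=I$.

If $\nabla^2\varphi(x)=0$ and $|\lambda|<1$, the Newton model is strictly convex. By (2.3), its minimizer leads to $(s^+,u^+,\lambda^+)$ provided that $|\lambda^+|\le1$ and

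$$u(s^+-s)+(1+s)u^+=0, \tag{6.1}$$

$$\begin{pmatrix}s^++\lambda(u^+-u)+u\lambda^+\\ u^++\lambda(s^+-s)+(1+s)\lambda^+\end{pmatrix}=-\nabla\varphi(x). \tag{6.2}$$

Starting from $a_1=b_1=1/10$, define

$$t_j=\frac{a_jb_j}{1+a_j^2-2a_jb_j},\qquad a_{j+1}=-\frac{a_jt_j^2}{1+t_j},\qquad b_{j+1}=t_j^2.$$

By induction these numbers are nonzero and at most $1/10$ in modulus, with $|t_{j+1}|\le|t_j|/10$. All three sequences tend to zero. Prescribe the iterates $(s,u,\lambda)$ to be

$$(0,a_j,b_j)\ \longmapsto\ (t_j,-a_jt_j,(a_j-b_j)t_j)\ \longmapsto\ (0,a_{j+1},b_{j+1}).$$

Substitution shows that both steps satisfy (6.1). The first satisfies (6.2) with $\nabla\varphi=0$. The second satisfies it if $\nabla\varphi$ takes a certain value $r_j=O(t_j^2)$ at $y_j=(t_j,-a_jt_j)$.

Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the disc of radius $1/2$. Put

$$\varphi(x)=\sum_j\chi\big((x-y_j)/t_j\big)\,r_j^T(x-y_j).$$

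The supports of the terms are disjoint, miss the line $s=0$, and accumulate only at $0$. For $0\le i\le3$, the derivatives of order $i$ on the $j$th support are $O(|t_j|^{3-i})=O(\|x\|^{3-i})$. So $\varphi$ has the stated smoothness. It also has the required gradient, and zero Hessian, at every iterate.

The prescribed sequence is therefore generated by Newton's method, and its tails start arbitrarily close to $(x^*,\lambda^*)$. Nevertheless

$$\frac{\|x^{(2j+2)}\|}{\|x^{(2j+1)}\|^2}\ge\frac{|t_{j+1}|}{a_{j+1}^2}\ge\frac{b_{j+1}}{2|a_{j+1}|}=\frac{1+t_j}{2|a_j|}\to\infty.$$

Since $B^{(k)}=W^{(k)}$, this also shows that Theorem 5.1(b) is false with $W^{(k)}$ in place of $W^*$.

**Remark.** Wu, Wang and Hu [15] give a related alternating example for a different method, stabilized successive quadratic programming. There even the superlinear rate in $x$ is lost.

## 7. Nonlinear programming problems

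Theorems 4.1 and 5.1 also cover the minimization of $f$ subject to $c_i=0$ for $i\in E$ and $c_i\ge0$ for $i\in I$. Let $h(z)$ be $0$ if $z$ satisfies these constraints and $+\infty$ otherwise, so that (1.2) is the usual quadratic programming subproblem. The columns of $\Phi$ may be taken as the unit vectors of the active constraints. Then (2.1) is linear independence of the active gradients, and (2.2) is ordinary strict complementarity.

Formula (2.4) remains true with a supremum in place of the maximum. The proofs of Lemma 3.1, Theorem 5.1 and inequality (4.1) are therefore unchanged.

In Lemma 4.1 the comparison point $\delta=0$ may now be infeasible. Replace it by

$$\delta_0=-C(C^TC)^{-1}\Phi^Tc(x).$$

This makes the linearized active constraints vanish, so it is feasible for $x$ near $x^*$. Moreover $\delta_0\to0$ and $\Psi(\delta_0;x)\to f(x^*)$ as $x\to x^*$, uniformly in $B$.

The model is lower semicontinuous in $(\delta,x,B)$, and the matrices satisfying (2.5) form a compact set. Hence (4.1) gives $\Psi(\delta;x)\ge f(x^*)+\frac14\beta\varepsilon^2$ on $\|\delta\|=\varepsilon$, for $x$ near $x^*$. A local minimizer with $\|\delta\|<\varepsilon$ thus exists, and it has a multiplier because the constraints of the subproblem are linear. Theorem 4.1 follows as before. The remark on global minimizers used linear growth of $h$ and is not asserted in this setting.
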